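\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{open}{Open Problem}[section]

\title[Coupled KdV systems with a single boundary control]{On the Null Controllability of Coupled KdV Systems by a Single Boundary Control}
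\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35Q53, 93B05. Secondary: 12F10, 30D20}
\keywords{Gear--Grimshaw system, boundary null controllability, critical lengths, Galois group, entire functions}

\begin{document}

\begin{abstract}
We consider the Gear--Grimshaw system of two Korteweg--de Vries equations with positive dispersion on a bounded interval, under Colin--Ghidaglia or Dirichlet--Neumann boundary conditions. Five of the six boundary data are set to zero. If the dispersive coupling $a$ and the transport coefficient $r$ are nonzero, we prove that the remaining datum, whichever it is, drives small $L^2$ states to rest in arbitrarily short time, for every length outside a discrete set. The same holds for $N\ge2$ equations with distinct positive dispersion coefficients and a generic first order coupling. The proof rests on the fact that the Galois group of the dispersion relation contains the alternating group. For $a\neq0$ and $r=0$ the answer is arithmetic. The result holds at every length for almost every ratio of the dispersion coefficients, but for a dense $G_\delta$ set of ratios the linearized system is not null controllable in any time. Finally, we show that exact controllability in $L^2$ requires at least $N$ controls at the right endpoint.
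\end{abstract}
\maketitle

\section{Introduction}

Gear and Grimshaw \cite{GG} modelled the strong interaction of two long internal waves by the system
\begin{equation}\label{gg}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0,
\end{cases}
\end{equation}
where the unknowns and the coefficients are real. As is customary, we always assume that
\begin{equation}\label{coef}
b,c>0\qquad\text{and}\qquad 1-a^2b>0 .
\end{equation}
We pose \eqref{gg} on $(0,L)$ and, for a fixed $m\in\{0,1\}$, prescribe
\begin{equation}\label{ggbc}
\begin{cases}
u(t,0)=h_0(t),\quad \partial_x^mu(t,L)=h_1(t),\quad \partial_x^{m+1}u(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad \partial_x^mv(t,L)=g_1(t),\quad \partial_x^{m+1}v(t,L)=g_2(t).
\end{cases}
\end{equation}
These are the Dirichlet--Neumann conditions if $m=0$, and those of Colin and Ghidaglia \cite{CG} if $m=1$. Our subject is the following question:

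\medskip
\emph{Can both waves be controlled through only one of the six boundary functions?}
\medskip

We give a positive answer in the following sense.

\begin{definition}\label{def}
A system with one scalar control $h$ has \textbf{property (NC)} if there is $C>0$ for which the following holds. For every $T\in(0,1]$ and every initial state of $L^2$ norm $\varepsilon\le e^{-C/\sqrt T}$, there is $h\in C^\infty([0,T])$ with $\sup|h|\le e^{C/\sqrt T}\varepsilon$ such that the system has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$, and this solution vanishes at time $T$.
\end{definition}

For one Korteweg--de Vries (KdV) equation, a Neumann control at $x=L$ gives local exact controllability outside a set of critical lengths \cite{R97,CRZ}, and a control at $x=0$ gives local null controllability \cite{R04,GlG}. For \eqref{gg} with $m=0$, Micu, Ortega and Pazoto \cite{MOP} obtained local exact controllability with four controls. Cerpa and Pazoto \cite{CP} did so with two, for small $L$ and large $T$. Other configurations and boundary conditions were studied in \cite{CGP1,CGP2}. The Boussinesq system of KdV--KdV type, whose dispersion coefficients have opposite signs, behaves differently and was treated in \cite{CPR}.

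The work closest to ours is that of Gallego, Pazoto and Rivas \cite{GPR}, who considered $m=1$ and several configurations of four controls. Following \cite{R97}, they reduced the problem to the divisibility of certain entire functions by a polynomial of degree six, the dispersion relation. They asked whether three or fewer controls give local exact controllability. We settle the case of one control. Exact controllability always fails, but the same polynomial, studied through its Galois group, yields null controllability.

Below, a subset of $(0,\infty)$ is called \emph{discrete} if it meets each compact subinterval in a finite set. In negative statements, a control acting on a derivative of order $k$ may be any element of the natural space $H^{(1-k)/3}(0,T)$.

\begin{theorem}\label{T1}
Assume \eqref{coef}, $a\neq0$ and $r\neq0$. Take any one of the six functions in \eqref{ggbc} as the control and set the other five to zero. Then there is a discrete set $\NN\subset(0,\infty)$, independent of $a_1$ and $a_2$, such that:
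\begin{enumerate}
\item[(i)] if $L\notin\NN$, the system \eqref{gg}, \eqref{ggbc} has property (NC), and its linearization at $0$ has it with no restriction on the size of the initial state;
\item[(ii)] if $L\in\NN$, the linearized system is not null controllable in any time.
\end{enumerate}
\end{theorem}

This is a case of a theorem for any number of equations. Consider
\begin{equation}\label{sys}
\begin{cases}
U_t+DU_{xxx}+BU_x+F(U)_x=0,\qquad U(0,\cdot)=U_0,\\
\B U:=\big(U(t,0),\ \partial_x^mU(t,L),\ \partial_x^{m+1}U(t,L)\big)=h(t)\beta .
\end{cases}
\end{equation}
Here $U$ takes values in $\R^N$, $D=\diag(\alpha_1,\dots,\alpha_N)$ with $\alpha_j>0$, $B$ is a real matrix, and the components of $F$ are quadratic forms. The \emph{control direction} $\beta\in(\R^N)^3$ has exactly one nonzero block. The dispersion relation is
\begin{equation}\label{chi}
\chi(z,\lambda)=\det(\lambda I+z^3D+zB),
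\end{equation}
a polynomial of degree $3N$ in $z$. Our hypothesis on it is
\begin{equation}\tag{G}\label{G}
\text{the Galois group of $\chi$ over $\C(\lambda)$ contains the alternating group $\mathfrak A_{3N}$.}
\end{equation}

\begin{theorem}\label{T2}
Let $N\ge2$ and let $\alpha_1,\dots,\alpha_N$ be positive and distinct. If \eqref{G} holds, then for every control direction $\beta$ there is a discrete set $\NN\subset(0,\infty)$, independent of $F$, such that assertions (i) and (ii) of Theorem \ref{T1} hold for \eqref{sys}. Moreover, for each such $D$, condition \eqref{G} holds for all $B$ outside a proper algebraic subset of $\R^{N\times N}$.
\end{theorem}

To put \eqref{gg} in the form \eqref{sys}, one diagonalizes $\left(\begin{smallmatrix}1&a\\ ab/c&1/c\end{smallmatrix}\right)$. Its eigenvalues
\[
\alpha_{1,2}=\tfrac12\Big(1+\tfrac1c\pm\sqrt{(1-\tfrac1c)^2+\tfrac{4a^2b}{c}}\Big)
\]
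are positive by \eqref{coef}, and distinct if $a\ne0$. Each function in \eqref{ggbc} then corresponds to a control direction.

If $a=0$, the linearized equations are uncoupled and one control reaches only one of them. The assumption $r\neq0$ is more surprising, since $rv_x$ is a lower order term. It cannot be dropped.

\begin{theorem}\label{T3}
Assume \eqref{coef}, $a\ne0$ and $r=0$, and let $\gamma=(\alpha_1/\alpha_2)^{1/3}\in(1,\infty)$. Take any one of the functions in \eqref{ggbc} as the only control.
\begin{enumerate}
\item[(i)] For almost every $\gamma$, the system has property (NC) for every $L>0$.
\item[(ii)] For $\gamma$ in a dense $G_\delta$ subset of $(1,\infty)$, the linearized system is not null controllable for any $L>0$ and $T>0$.
\end{enumerate}
\end{theorem}

The obstruction in (ii) is the condensation of eigenvalues known for parabolic systems \cite{ABGT}. By Theorem \ref{T1}, an arbitrarily small transport term removes it, except possibly at a discrete set of lengths.

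Our last result explains why the target in these theorems is not an arbitrary small state.

\begin{theorem}\label{T4}
Let $D$ be any positive diagonal matrix, and let $B$, $F$ and $L>0$ be arbitrary. Replace the boundary condition in \eqref{sys} by a finite sum $\B U=\sum_ih_i(t)\beta_i$, where fewer than $N$ of the control directions $\beta_i$ act at $x=L$. Then there is a meagre linear subspace of $L^2(0,L)^N$ that contains $U(T)$ for every $T>0$ and every solution $U\in C([0,T];L^2)\cap L^2(0,T;H^1)$. In particular, the system is not locally exactly controllable in $L^2$.
\end{theorem}

Local exact controllability with only one control at $x=L$ is stated in \cite[Theorem 1.1(ii)]{CGP2} and \cite[Theorem 1.1(v),(vi)]{GPR} (we use the numbering of the arXiv versions), under inequalities involving a trace constant. By Theorem \ref{T4}, those statements can hold only if the inequalities are never satisfied.

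Let us describe the proof of Theorem \ref{T2}. After a Laplace transform in time, the $3N-1$ homogeneous boundary conditions form a matrix whose maximal minors are exponential sums in the roots of $\chi$. The Galois group permutes the coefficients of these sums transitively, so none of them vanishes identically. We can then find, for every large $\lambda$, a minor with a single dominant term. The Galois group is used a second time to show that $\NN$ is discrete. H\"ormander's theorem \cite{H} turns the lower bound on the minors into a B\'ezout identity, from which we build the control.

That last construction uses differential operators of infinite order on Gevrey functions, as in the flatness approach to one KdV equation \cite{MRRR}. B\'ezout identities were used for networks of second order equations in \cite{WM}. The cutoff function is of the type used in \cite{TT}, and the nonlinear step is a time iteration in the manner of \cite{LTT,M}.

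Section \ref{S2} collects the facts on well-posedness that we need, and Section \ref{S3} studies the spectral problem. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S4}, and Theorems \ref{T3} and \ref{T4} in Section \ref{S5}. Section \ref{S6} lists open problems. Two auxiliary proofs are given in the Appendix.

\section{Well-posedness}\label{S2}

We write $\X=L^2(0,L)^N$, with norm $\|\cdot\|$, and
\begin{gather*}
X_T=C([0,T];\X)\cap L^2(0,T;H^1(0,L)^N),\\
\mathcal H_T=H^{1/3}(0,T)^N\times H^{(1-m)/3}(0,T)^N\times H^{-m/3}(0,T)^N .
\end{gather*}
The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line, and $\omega=e^{2\pi i/3}$. In this section the $\alpha_j$ need not be distinct.

\subsection{Linear System}
Let $\mathcal AV=-DV'''-BV'$, with domain $\{V\in H^3(0,L)^N:\B V=0\}$, and consider
\begin{equation}\label{lin}
U_t+DU_{xxx}+BU_x=f,\qquad \B U=g,\qquad U(0)=U_0 .
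\end{equation}

\begin{proposition}\label{wp}
The operator $\mathcal A$ generates a $C_0$-semigroup $S(t)$ on $\X$. The solution of \eqref{lin} satisfies
\begin{equation}\label{wpest}
\|U\|_{X_T}\le C\big(\|U_0\|+\|f\|_{L^1(0,T;\X)}+\|g\|_{\mathcal H_T}\big).
\end{equation}
When $g=0$, the constant is uniform for $T\le1$.
\end{proposition}

\begin{proof}
For $V$ in the domain of $\mathcal A$, integration by parts gives
\begin{align*}
2\int_0^L(1+x)V\cdot\mathcal AV&=-V'(0)\cdot DV'(0)-3\int_0^LV'\cdot DV'-2\int_0^L(1+x)V\cdot BV'\\
&\le-\kappa\|V'\|^2+C\|V\|^2 .
\end{align*}
Thus $\lambda-\mathcal A$ is injective for large $\lambda>0$. It is then onto, because solving $(\lambda-\mathcal A)V=f$ amounts to solving a square linear system for the Cauchy data of $V$. The Lumer--Phillips theorem in the weighted norm gives the semigroup, and the same inequality gives \eqref{wpest} for $g=0$.

If $B=0$, the equations are uncoupled and \eqref{wpest} is the known scalar estimate. See \cite{BSZ} for $m=0$, and \cite{CRZ} or \cite[Proposition 2.1]{GPR} for $m=1$. In general, subtract from $U$ the solution $U^\flat$ of the problem with $B=0$, $f=0$, $U_0=0$ and boundary data $g$. The difference has zero boundary data and source $f-BU^\flat_x$.
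\end{proof}

If $U_0$ is in the domain of $\mathcal A$, and $f,g$ are smooth with compact support in $t\in(0,T)$, then $U\in C([0,T];H^3)\cap C^1([0,T];\X)$. Such data are dense. By \eqref{wpest}, the integrations by parts below need only be checked for these regular solutions.

\subsection{Nonlinear System}
A solution of \eqref{sys} is a function $U\in X_T$ that solves \eqref{lin} with $f=-F(U)_x$. Since $H^1(0,L)$ is an algebra, on every time interval $J$ we have
\begin{equation}\label{bil}
\|(F(U)-F(V))_x\|_{L^1(J;\X)}\le C\big(\|U\|_{L^2(J;H^1)}+\|V\|_{L^2(J;H^1)}\big)\|U-V\|_{L^2(J;H^1)} .
\end{equation}
Applied on short intervals, this gives uniqueness.

\begin{lemma}\label{nl}
There are $\delta_0>0$ and $C_1\ge1$ with the following property. If $T\le1$ and $V$ solves \eqref{lin} with $f=0$ and $\|V\|_{X_T}\le\delta_0$, then the nonlinear problem with the same data has a solution $U$, and $\|U-V\|_{X_T}\le C_1\|V\|_{X_T}^2$.
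\end{lemma}

\begin{proof}
Send $Y\in X_T$ to the solution of \eqref{lin} with $U_0=0$, $g=0$ and $f=-F(V+Y)_x$. By \eqref{wpest} and \eqref{bil}, this map is a contraction of the ball of radius $C_1\|V\|^2_{X_T}$, for suitable $C_1$ and $\delta_0$.
\end{proof}

\section{Spectral Properties}\label{S3}

In this section $N\ge2$ and the $\alpha_j$ are distinct.

\subsection{The Galois group of the dispersion relation}
Let $\rho^3=-\lambda$ and $z=\rho\zeta$. The equation $\chi=0$ becomes $\det(\zeta^3D-I+\rho^{-2}\zeta B)=0$, whose roots are simple when $\rho^{-2}=0$. Hence, for large $|\lambda|$, the roots of $\chi$ are simple and equal to
\begin{equation}\label{roots}
\omega^k\alpha_j^{-1/3}\rho+O(|\rho|^{-1}),\qquad 1\le j\le N,\quad k=0,1,2 .
\end{equation}
We call the three roots with the same $j$ a \emph{family}. A loop around $\lambda=\infty$ permutes each family cyclically.

Let $z_1,\dots,z_{3N}$ be the roots, regarded as germs of algebraic functions of $\lambda$. Put $\LL=\C(\lambda,z_1,\dots,z_{3N})$ and $G=\mathrm{Gal}(\LL/\C(\lambda))$. Recall that $G$ is also the monodromy group of the roots.

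\begin{lemma}\label{blocks}
Suppose that $G$ preserves a partition of the roots whose parts are unions of families. Then the sum of the roots in each part is identically zero.
\end{lemma}

\begin{proof}
The elementary symmetric functions of these sums are fixed by $G$. They are integral over $\C[\lambda]$, because the leading coefficient of $\chi$ in $z$ is constant. So they are polynomials in $\lambda$. By \eqref{roots} they tend to $0$ at infinity, and therefore they vanish.
\end{proof}

\begin{proposition}\label{galGG}
Under \eqref{coef}, the Gear--Grimshaw system satisfies \eqref{G} whenever $ar\ne0$.
\end{proposition}

\begin{proof}
In this case
\begin{equation}\label{sextic}
c\chi=(1-a^2b)z^6+rz^4+(1+c)\lambda z^3+r\lambda z+c\lambda^2 .
\end{equation}
As a quadratic polynomial in $\lambda$, this has discriminant
\[
z^2\big[(1-c+2ia\sqrt{bc})z^2+r\big]\big[(1-c-2ia\sqrt{bc})z^2+r\big].
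\]
The discriminant has four simple zeros, so it is not a square. Thus $\chi$ is irreducible and $G$ is transitive.

The Newton polygon of \eqref{sextic} at $\lambda=0$ gives two roots tending to $\pm\sqrt{-r/(1-a^2b)}$, one root $z\sim-c\lambda/r$, and three roots with $z^3\sim-\lambda$. Hence the monodromy around $0$ is a $3$-cycle. By Jordan's theorem \cite[Theorem 3.3A]{DM}, a primitive permutation group that contains a $3$-cycle contains the alternating group. It remains to prove that $G$ is primitive.

A $3$-cycle preserves no partition into three pairs. Suppose that $G$ preserves a partition into two triples. The monodromy at infinity has order three, so it fixes both triples, which must then be the two families. By Lemma \ref{blocks},
\[
c\chi=(1-a^2b)(z^3+p_1z+q_1)(z^3+p_2z+q_2),\qquad p_j,q_j\in\LL .
\]
The coefficient of $z^2$ gives $p_1p_2=0$, say $p_1=0$. The remainder of \eqref{sextic} modulo $z^3+q_1$ is
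\[
r(\lambda-q_1)z+(1-a^2b)q_1^2-(1+c)\lambda q_1+c\lambda^2 .
\]
It must vanish, so $q_1=\lambda$ and $a^2b\lambda^2=0$, a contradiction.
\end{proof}

\begin{proposition}\label{galgen}
For fixed $D$, the group $G$ is the full symmetric group for all $B$ outside a proper algebraic subset of $\R^{N\times N}$.
\end{proposition}

The proof is in the Appendix.

\subsection{The boundary matrices}
The Cauchy data $(V,V',V'')$ of a solution of
\begin{equation}\label{ode}
\lambda V+DV'''+BV'=0
\end{equation}
have the form $e^{x\bC(\lambda)}\xi$, where $\xi\in\C^{3N}$ and
\[
\bC(\lambda)=\begin{pmatrix}0&I&0\\0&0&I\\-\lambda D^{-1}&-D^{-1}B&0\end{pmatrix}.
\]
We write $V=E(x,\lambda)\xi$. Let $\E$ be the ring of entire functions $f$ such that $|f(\lambda)|\le Ce^{C|\lambda|^{1/3}}$ for some $C$. Conjugating $\bC$ by $\diag(I,\tau I,\tau^2I)$, with $\tau=1+|\lambda|^{1/3}$, shows that the entries of $e^{x\bC}$ belong to $\E$, uniformly for bounded $x$.

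Choose a real $(3N-1)\times3N$ matrix $Q$ with kernel spanned by $\beta$, each row of which involves only one endpoint. The homogeneous boundary conditions are $Q\B U=0$. Define
\[
\bA(\lambda,L)\xi=\B\big(E(\cdot,\lambda)\xi\big),\qquad \bH=Q\bA .
\]
Let $M_k$ be the minor of $\bH$ obtained by deleting the $k$th column. These functions are entire in $(\lambda,L)$. The set of critical lengths is
\begin{equation}\label{crit}
\NN=\{L>0:\ \rank\bH(\lambda,L)<3N-1\ \text{ for some }\lambda\in\C\}.
\end{equation}

Up to the order of the rows, both $\bA$ and $\bH$ have the form $\left(\begin{smallmatrix}P_0\\P_1e^{L\bC}\end{smallmatrix}\right)$, where $P_0$ and $P_1$ are constant matrices with independent rows. We denote by $n$ the number of rows of $P_0$. For $\bA$ we have $n=N$. For $\bH$ we have $n=N-1$ if the control acts at $0$, and $n=N$ if it acts at $L$.

For the rest of this section we assume \eqref{G}. Choose a vector $V(z,\lambda)$ of polynomials such that $V(z_1,\lambda)$ is a nonzero element of the kernel of $\lambda I+z_1^3D+z_1B$, and put $V_i=V(z_i,\lambda)$. Since $G$ is transitive, each $V_i$ is a nonzero kernel vector for $z_i$. Thus the functions $e^{z_ix}V_i$ form a basis of solutions of \eqref{ode} for all but finitely many $\lambda$. The matrix $\bW$ with columns $(V_i,z_iV_i,z_i^2V_i)$ is therefore invertible over $\LL$, and $\bC\bW=\bW\diag(z_i)$.

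\begin{lemma}\label{genpos}
If $P$ is a constant $s\times3N$ matrix of rank $s$, then every $s\times s$ minor of $P\bW$ is a nonzero element of $\LL$.
\end{lemma}

\begin{proof}
One such minor is nonzero, since $P\bW$ has rank $s$. The group $G$ acts on $P\bW$ by permuting its columns, and by \eqref{G} it is transitive on the sets of $s$ columns. So all the minors are conjugate up to sign.
\end{proof}

Let $p_I$ and $q_J$ be the maximal minors of $P_0\bW$ and $P_1\bW$ with column sets $I$ and $J$. By Laplace's expansion, the minor of $\bH\bW$ with column set $K$, where $|K|=3N-1$, equals
\begin{equation}\label{laplace}
\sum_{I\sqcup J=K,\ |I|=n}\pm\,p_I\,q_J\exp\Big(L\sum_{i\in J}z_i\Big).
\end{equation}
The same formula, with $K=\{1,\dots,3N\}$ and the matrices $P_0,P_1$ of $\bA$, gives $\det(\bA\bW)$. By Lemma \ref{genpos}, each $p_Iq_J$ has a nonzero Puiseux expansion at infinity. Hence there is $M_0$ such that
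\begin{equation}\label{pq}
|\lambda|^{-M_0}\le|p_Iq_J|\le|\lambda|^{M_0}\qquad\text{for large }|\lambda|,
\end{equation}
whatever the labelling of the roots.

The next lemma shows that, after one root has been discarded, a single exponential in \eqref{laplace} dominates.

\begin{lemma}\label{gap}
For $L\in\C\setminus\{0\}$, let $x_1\le\dots\le x_{3N}$ be the numbers $\re(Lz_i)$. There are $\kappa,R>0$ and $\varepsilon_0\in(0,\pi/2)$, independent of $L$, such that for $|\lambda|\ge R$:
\begin{enumerate}
\item[(a)] $x_{n+2}-x_n\ge\kappa|L||\lambda|^{1/3}$ for $n=N-1$ and for $n=N$;
\item[(b)] $x_{N+1}-x_N\ge\kappa L|\lambda|^{1/3}$ if $L>0$ and $|\arg\lambda|\le\pi/2+\varepsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide by $|L\rho|$. By \eqref{roots}, it suffices to consider the ordered numbers $\alpha_j^{-1/3}\re(\omega^k\zeta)$, where $\zeta=L\rho/|L\rho|$.

Each family contributes a negative number, so the $N$th smallest number is negative. A negative value is taken at most twice. Indeed, $\re(\omega^k\zeta)<0$ for at most two values of $k$, and for each of them the $N$ numbers are distinct. Hence the numbers of rank $n$ and $n+2$ differ when $n\in\{N-1,N\}$. They depend continuously on $\zeta$ in the unit circle, and (a) follows.

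In case (b), one of the three numbers $\re(\omega^k\zeta)$ is at most $-1/2$, and the other two are at least $-\sin(\varepsilon_0/3)$. It suffices to take $\varepsilon_0$ small.
\end{proof}

\begin{proposition}\label{lower}
Assume \eqref{G}. There are $C,R>0$ such that, for all $L\in\C\setminus\{0\}$ and $|\lambda|\ge\max(R,|L|^{-4})$,
\begin{equation}\label{low}
\sum_k|M_k(\lambda,L)|\ge|\lambda|^{-C}e^{-C|L||\lambda|^{1/3}} .
\end{equation}
If in addition $L>0$ and $|\arg\lambda|\le\pi/2+\varepsilon_0$, then $|\det\bA(\lambda,L)|$ has the same lower bound.
\end{proposition}

\begin{proof}
Label the roots so that $\re(Lz_i)=x_i$, and let $K$ omit the index $n+1$. In \eqref{laplace}, single out the term with $J_0=\{n+2,\dots,3N\}$. Every other $J$ satisfies
\[
\sum_{i\in J}x_i\le\sum_{i\in J_0}x_i-(x_{n+2}-x_n).
\]
By Lemma \ref{gap}, $x_{n+2}-x_n\ge\kappa|L||\lambda|^{1/3}\ge\kappa|\lambda|^{1/12}$. In view of \eqref{pq}, if $R$ is large, the modulus of \eqref{laplace} is at least
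\[
\tfrac12|\lambda|^{-M_0}\exp\Big(\sum_{i\in J_0}x_i\Big)\ge\tfrac12|\lambda|^{-M_0}e^{-C|L||\lambda|^{1/3}}.
\]
By the Cauchy--Binet formula it is at most $|\lambda|^C\sum_k|M_k|$. This proves \eqref{low}. For $\det\bA$, use $J_0=\{N+1,\dots,3N\}$ and Lemma \ref{gap}(b).
\end{proof}

\subsection{The critical lengths}
We need a classical fact that goes back to Liouville. Its short proof is recalled in the Appendix.

\begin{lemma}\label{liouville}
Let $y_1,\dots,y_s$ be algebraic functions, holomorphic in a disc, whose pairwise differences are not constant. Then $e^{y_1},\dots,e^{y_s}$ are linearly independent over the algebraic functions meromorphic in that disc.
\end{lemma}

\begin{proposition}\label{discrete}
If \eqref{G} holds, the set $\NN$ is discrete.
\end{proposition}

\begin{proof}
Let $Z$ be the set of common zeros of the $M_k$ in $\C\times(\C\setminus\{0\})$. It is an analytic set, and Proposition \ref{lower} gives
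\begin{equation}\label{Zb}
|\lambda|\le\max(R,|L|^{-4})\qquad\text{on }Z .
\end{equation}
So the projection $(\lambda,L)\mapsto L$ is proper on $Z$, and it suffices to prove that all points of $Z$ are isolated.

Suppose not, and let $Z_1\neq\emptyset$ be the union of the one-dimensional components of $Z$. A hypersurface with proper projection is a finite branched covering of the base \cite[Chapter 1]{Ch}. That is, $Z_1$ is the zero set of
\[
\lambda^d+s_1(L)\lambda^{d-1}+\dots+s_d(L),\qquad d\ge1,
\]
with $s_k$ holomorphic in $\C\setminus\{0\}$. By \eqref{Zb}, the $s_k$ are rational. We thus obtain an \emph{algebraic} function $\lambda(L)$, holomorphic in some disc, such that $M_k(\lambda(L),L)\equiv0$ for all $k$.

\smallskip
\noindent\textbf{Case 1: $\lambda(L)\equiv\lambda_0$.} By analytic continuation, $\bH(\lambda_0,L)$ is not of full rank for any $L>0$. Hence $\bA(\lambda_0,L)$ is singular. After rescaling, the problem
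\[
DV'''+L^2BV'+L^3\lambda_0V=0\quad\text{on }(0,1),\qquad V(0)=V^{(m)}(1)=V^{(m+1)}(1)=0,
\]
has a nonzero solution for every $L>0$. Its characteristic determinant is continuous in $L$, so there is a nonzero solution for $L=0$ as well. But no nonzero polynomial of degree at most two satisfies these boundary conditions.

\smallskip
\noindent\textbf{Case 2: $\lambda(L)$ is not constant.} Shrink the disc so that, at $\lambda=\lambda(L)$, the roots are holomorphic and distinct and no $p_Iq_J$ vanishes. The functions $y_i(L)=Lz_i(\lambda(L))$ are algebraic.

We claim that no three of them differ by constants. Otherwise there are distinct $i,j,k$ and a constant $t\neq0$ such that $z_i-z_j=t(z_i-z_k)$ on an open set of values of $\lambda$, and hence in $\LL$. By \eqref{G}, some element of $G$ fixes $z_i$ and $z_j$ and sends $z_k$ to another root $z_l$. Applying it gives $z_k=z_l$, which is false.

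Choose a point $L_0$ of the disc and a complex number $\zeta$ such that the real numbers $x_i=\re(\zeta y_i'(L_0))$ satisfy $x_i=x_j$ only when $y_i-y_j$ is constant. Label them in increasing order. By the claim, $x_n<x_{n+2}$. Take $K$ and $J_0$ as in the proof of Proposition \ref{lower}, and put $y_J=\sum_{i\in J}y_i$. For each $J\ne J_0$ in \eqref{laplace} we have $\sum_Jx_i<\sum_{J_0}x_i$, so $y_J-y_{J_0}$ is not constant.

The sum \eqref{laplace} vanishes identically along the curve. Collect the terms whose exponents differ by constants. The term with $J_0$ stays alone, so Lemma \ref{liouville} forces its coefficient to vanish. This is a contradiction.
\end{proof}

\section{Null Controllability}\label{S4}

We now fix $L>0$ and omit it from the notation. The construction of the control uses only two estimates, for some $\kappa,C,R>0$ and $\varepsilon_0\in(0,\pi/2)$:
\begin{align}
\sum_k|M_k(\lambda)|&\ge\kappa e^{-C|\lambda|^{1/3}}&&\text{for all }\lambda\in\C,\label{E1}\\
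|\det\bA(\lambda)|&\ge\kappa e^{-C|\lambda|^{1/3}}&&\text{for }|\lambda|\ge R,\ |\arg\lambda|\le\pi/2+\varepsilon_0 .\label{E2}
\end{align}

\subsection{Linear System}
Consider
\begin{equation}\label{linc}
U_t+DU_{xxx}+BU_x=0,\qquad\B U=h(t)\beta,\qquad U(0)=U_0 .
\end{equation}

\begin{proposition}\label{linctrl}
Assume \eqref{E1} and \eqref{E2}. There are constants $C_0$ and $C'_k$, $k\geq 0$, with the following property. For every $T\in(0,1]$ and $U_0\in\X$, there is $h\in C_c^\infty(0,T)$ such that the solution of \eqref{linc} satisfies $U(T)=0$ and
\begin{equation}\label{cost}
\|U\|_{X_T}\le e^{C_0/\sqrt T}\|U_0\|,\qquad \sup|h^{(k)}|\le C_k'\,e^{C_0/\sqrt T}\|U_0\| .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\|U_0\|=1$. Put $\nu=T^{-1/2}\ge1$. All constants are independent of $T$ and $U_0$.

\smallskip
\noindent\textbf{Step 1: a B\'ezout identity.} H\"ormander's theorem \cite[Theorem 1]{H}, for the subharmonic weight $|\lambda|^{1/3}$, states that finitely many functions $f_k\in\E$ generate the unit ideal of $\E$ if and only if $\sum|f_k|\ge\kappa e^{-C|\lambda|^{1/3}}$ for some $\kappa,C>0$. By \eqref{E1}, there are $\mu_k\in\E$ with $\sum\mu_kM_k=1$.

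Let $\iota_k:\C^{3N-1}\to\C^{3N}$ insert a zero in the $k$th place, so that $M_k=\det(\bH\iota_k)$. Set
\[
\bK=\sum_k\mu_k\,\iota_k\operatorname{adj}(\bH\iota_k),\qquad\Pi=I-\bK\bH .
\]
These matrices have entries in $\E$, and $\bH\bK=I$. Therefore
\begin{equation}\label{proj}
\bH\Pi=0 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: operators of infinite order.} Consider functions $g$ on $[T/4,T]$ that satisfy, for some $C$,
\begin{equation}\label{gev}
|g^{(j)}(t)|\le e^{C\nu}(j!)^2(C\nu)^j,\qquad j\ge0 .
\end{equation}
By Leibniz's rule, a product of two such functions satisfies \eqref{gev} with a larger $C$.

If $f=\sum f_j\lambda^j\in\E$, Cauchy's inequality on $|\lambda|=j^3$ gives $|f_j|\le C^{j+1}(j!)^{-3}$. Define $f(\partial_t)g=\sum_jf_jg^{(j)}$. Since $(j+k)!\le2^{j+k}j!\,k!$, we have
\[
\sum_j|f_j||g^{(j+k)}|\le e^{C\nu}(k!)^2(C\nu)^k\sum_j\frac{(C\nu)^j}{j!}.
\]
So $f(\partial_t)g$ again satisfies \eqref{gev}. These operators are local in $t$. By absolute convergence, the product in $\E$ corresponds to their composition.

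\smallskip
\noindent\textbf{Step 3: the free solution.} Let $V_*(\lambda)$ solve $\lambda V+DV'''+BV'=U_0$ with zero Cauchy data at $x=0$. It is an entire function with values in $H^3$, of norm at most $Ce^{C|\lambda|^{1/3}}$. Fix a large $\lambda_*>0$, and let $\Gamma$ be the upward oriented boundary of the sector $\Sigma=\{|\arg(\lambda-\lambda_*)|\le\pi/2+\varepsilon_0\}$. By \eqref{E2}, in $\Sigma$ we have
\[
(\lambda-\mathcal A)^{-1}U_0=E(\cdot,\lambda)\xi(\lambda)+V_*(\lambda),\qquad \xi=-\bA^{-1}\B V_*,\qquad|\xi(\lambda)|\le Ce^{C|\lambda|^{1/3}} .
\]
We claim that
\begin{equation}\label{contour}
S(t)U_0=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda-\mathcal A)^{-1}U_0\,d\lambda,\qquad t>0 .
\end{equation}
Indeed, $e^{-\epsilon\sqrt\lambda}$ is the Laplace transform of the approximate identity $k_\epsilon(t)=\epsilon(4\pi t^3)^{-1/2}e^{-\epsilon^2/4t}$. So $k_\epsilon*S(\cdot)U_0$ is given by the integral in \eqref{contour}, taken over the line $\re\lambda=\lambda_*$ and with the extra factor $e^{-\epsilon\sqrt\lambda}$. The decay of this factor dominates the growth $e^{C|\lambda|^{1/3}}$, so the line can be moved to $\Gamma$. Letting $\epsilon\to0$ proves \eqref{contour}.

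If $f$ is entire and $|f|\le Ce^{C|\lambda|^{1/3}}$, then $\int_\Gamma e^{\lambda t}f\,d\lambda=0$, as one sees by closing the contour to the left. We apply this to $V_*$ and to $\B V_*$. With
\[
w(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\xi(\lambda)\,d\lambda ,
\]
termwise integration of the power series gives
\begin{equation}\label{free}
(S(t)U_0)(x)=E(x,\partial_t)w(t),\qquad\bA(\partial_t)w=0 .
\end{equation}
In particular, $\Pi(\partial_t)w=w$.

For $\lambda\in\Gamma$ and $t\le1$ we have $|e^{\lambda t}\xi(\lambda)|\le e^{C/\sqrt t}e^{-\kappa t|\lambda|}$. Hence $|w^{(j)}|\le e^{C\nu}j!\,(C\nu^2)^j$ on $[T/4,T]$. Since $\nu^j\le j!\,e^\nu$, the function $w$ satisfies \eqref{gev}.

\smallskip
\noindent\textbf{Step 4: a cutoff.} Let $\eta(s)=\exp\big(-\frac{\nu}{s(1-s)}\big)$ on $(0,1)$, and $\eta=0$ elsewhere. With $d=\min(s,1-s)$, Cauchy's inequality on the disc of centre $s$ and radius $d/2$ gives
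\[
|\eta^{(j)}(s)|\le j!\,(2/d)^je^{-2\nu/(3d)}\le(j!)^2(3/\nu)^j .
\]
Moreover, $\int\eta\ge\frac12e^{-16\nu/3}$. The function
\[
\theta(t)=\Big(\int_\R\eta\Big)^{-1}\int_{3t/T-1}^\infty\eta(s)\,ds
\]
equals $1$ for $t\le T/3$ and $0$ for $t\ge2T/3$. It satisfies \eqref{gev}, because $1/(\nu T)=\nu$.

\smallskip
\noindent\textbf{Step 5: the controlled solution.} Define $U(t)=S(t)U_0$ on $[0,T/3]$ and
\[
U(t,x)=E(x,\partial_t)\,\Pi(\partial_t)(\theta w)(t)\qquad\text{on }[T/4,T].
\]
The two definitions agree on $[T/4,T/3]$, by \eqref{free} and locality. The second one is a smooth solution of the equation, since $E(\cdot,\lambda)$ solves \eqref{ode}, and it vanishes for $t\ge2T/3$. By \eqref{proj},
\[
Q\B U=(\bH\Pi)(\partial_t)(\theta w)=0 .
\]
Thus $\B U=h\beta$, where $h$ is smooth and supported in $[T/3,2T/3]$. Taking real parts, we may assume that $U$ and $h$ are real.

By Step 2, the functions $h$, $U(\cdot,x)$ and $U_x(\cdot,x)$ satisfy \eqref{gev}, uniformly in $x$. Together with \eqref{wpest} on $[0,T/3]$ and the bound $\nu^k\le k!\,e^\nu$, this gives \eqref{cost}.
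\end{proof}

\begin{remark}
Under the same assumptions, \eqref{linc} is approximately controllable in any time. Indeed, every state in the range of $S(T)$ is reachable. If $\Phi$ is orthogonal to this range, then $\langle S(t)U_0,\Phi\rangle=0$ for $t\ge T$. This function is analytic for $t>0$ by \eqref{contour}, so letting $t\to0$ gives $\Phi=0$.
\end{remark}

\begin{proposition}\label{neg}
If $L\in\NN$, then \eqref{linc} is not null controllable in any time.
\end{proposition}

\begin{proof}
Take $\lambda$ and a row vector $y\ne0$ with $y\bH(\lambda)=0$. The functional $V\mapsto yQ\B V$ on $H^3$ is nonzero. It vanishes on the kernel of the surjective operator $\lambda+D\partial_x^3+B\partial_x:H^3\to L^2$. Hence there is a nonzero $\Phi\in L^2(0,L;\C^N)$ such that
\[
yQ\B V=\int_0^L\Phi\cdot(\lambda V+DV'''+BV')\,dx\qquad\text{for all }V\in H^3 .
\]
Regular solutions of \eqref{linc} satisfy $Q\B U=0$. It follows that $\int\Phi\cdot U(T)=e^{\lambda T}\int\Phi\cdot U_0$ for every control. So $U(T)\neq0$ whenever $\int\Phi\cdot U_0\ne0$.
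\end{proof}

\subsection{Nonlinear System}

\begin{proposition}\label{nlctrl}
If \eqref{E1} and \eqref{E2} hold, then \eqref{sys} has property (NC).
\end{proposition}

\begin{proof}
Divide $[0,T)$ into consecutive intervals $J_k$ of length $2^{-k}T$, $k\ge1$. On $J_k$ we use the control given by Proposition \ref{linctrl} for the state $U^k$ at the left endpoint of $J_k$. Put
\[
K_k=\exp\big(C_02^{k/2}/\sqrt T\big),\qquad d_k=K_k\|U^k\| .
\]
If $d_k\le\delta_0$, Lemma \ref{nl} gives a solution on $J_k$, of norm at most $Cd_k$. The linear solution vanishes at the end of $J_k$, so $\|U^{k+1}\|\le C_1d_k^2$. That is,
\[
d_{k+1}\le C_1K_{k+1}d_k^2 .
\]
Choose $C_2$ with $e^{-C_2}\le\delta_0$ and $(2-\sqrt2)C_2\ge\sqrt2\,C_0+\log C_1$. If $\|U_0\|\le\exp(-\sqrt2(C_0+C_2)/\sqrt T)$, induction gives
\[
d_k\le\exp\big(-C_22^{k/2}/\sqrt T\big)\qquad\text{and}\qquad d_{k+1}\le d_k .
\]
Hence the pieces form a solution $U\in X_T$ with $U(T)=0$. By \eqref{cost}, $|h^{(j)}|\le C_j'd_k$ on $J_k$. Therefore $h$ extends smoothly to $t=T$, and $\sup|h|\le C_0'd_1\le e^{C/\sqrt T}\|U_0\|$.
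\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{T1} and \ref{T2}}]
Assume \eqref{G} and define $\NN$ by \eqref{crit}. This set is discrete by Proposition \ref{discrete}. Let $L\notin\NN$. Proposition \ref{lower} gives \eqref{E2}, and also \eqref{E1} for large $|\lambda|$. The $M_k$ have no common zero, so \eqref{E1} holds on all of $\C$. Assertion (i) follows from Propositions \ref{linctrl} and \ref{nlctrl}, and (ii) is Proposition \ref{neg}. With Proposition \ref{galgen}, this proves Theorem \ref{T2}. Theorem \ref{T1} then follows from Proposition \ref{galGG}.
\end{proof}

\section{Sharpness of the Results}\label{S5}

\subsection{The case $r=0$}
Now $N=2$ and $B=0$. The nonzero block $(\beta_1,\beta_2)$ of $\beta$ satisfies $\beta_1\beta_2\ne0$, because for $a\neq0$ neither coordinate vector is an eigenvector of the original dispersion matrix. For $k=0,1,2$ let
\begin{equation}\label{phik}
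\phi_k(\sigma)=\sum_{j\ge0}\frac{(-\sigma)^{3j+k}}{(3j+k)!}=\frac13\Big(e^{-\sigma}+2e^{\sigma/2}\cos\Big(\frac{\sqrt3}2\sigma+\frac{2\pi k}3\Big)\Big).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
(i) By Proposition \ref{nlctrl}, it suffices to prove \eqref{E1} and \eqref{E2}. We may use Cauchy data at $L$ in place of Cauchy data at $0$, since $e^{\pm L\bC}$ have entries in $\E$. Let $\sigma_j^3=-\lambda L^3/\alpha_j$, with $|\arg\sigma_j|\le\pi/3$ and $\sigma_2=\gamma\sigma_1$. The solution of $\lambda u+\alpha_ju'''=0$ with Cauchy data $(\xi_0,\xi_1,\xi_2)$ at $L$ has the boundary values
\[
\sum_{k=0}^2(L/\sigma_j)^k\phi_k(\sigma_j)\,\xi_k,\qquad \xi_m,\qquad\xi_{m+1}.
\]
The determinant of these three forms is, up to sign, $\Delta_j=(L/\sigma_j)^{2-2m}\phi_{2-2m}(\sigma_j)$. Let $Y_j\in\C^3$ be the cross product of the two forms that are not controlled. Then $\det\bA=\pm\Delta_1\Delta_2$. Up to nonzero constant factors, the minors $M_k$ are the components of $\beta_1\Delta_2Y_1$ and $\beta_2\Delta_1Y_2$.

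We first bound $Y_j$ from below. For a control at $0$ it is a unit vector. For a control at $L$ it contains, up to sign, two of the numbers $(L/\sigma_j)^k\phi_k(\sigma_j)$, none of which vanishes at $\lambda=0$. Now $e^{-\omega^l\sigma}=\phi_0+\omega^l\phi_1+\omega^{2l}\phi_2$ for $l=0,1,2$. One of these exponentials has modulus at least $e^{|\sigma|/2}$, and another has modulus at most $e^{-|\sigma|/2}$. Hence $|\phi_k|+|\phi_{k'}|\ge\sinh(|\sigma|/2)$ for $k\ne k'$. It follows that $|Y_j|\ge\kappa$ on $\C$.

The zeros of the cosine in \eqref{phik} lie in $\Lambda=\frac{\pi}{3\sqrt3}\Z$. So, for $|\arg\sigma|\le\pi/3$,
\begin{equation}\label{philow}
|\phi_k(\sigma)|\ge\kappa\min\big(1,\dist(\sigma,\Lambda)\big)-e^{-|\sigma|/2}.
\end{equation}
If $|\arg\lambda|\le3\pi/4$, then $|\operatorname{Im}\sigma_j|\ge\kappa|\sigma_j|$, and \eqref{E2} follows.

For almost every $\gamma$ there is $\kappa>0$ such that $|\gamma k-l|\ge\kappa k^{-2}$ for all integers $k\ge1$ and $l$. Then $\dist(\sigma_1,\Lambda)+\dist(\gamma\sigma_1,\Lambda)\ge\kappa|\sigma_1|^{-2}$ for large $|\sigma_1|$. By \eqref{philow}, $|\Delta_1|+|\Delta_2|\ge|\lambda|^{-C}$ for large $|\lambda|$. Finally, $\Delta_1$ and $\Delta_2$ have no common zero unless $\gamma$ is a quotient of two nonzero zeros of $\phi_{2-2m}$. This excludes countably many $\gamma$, independently of $L$. Thus \eqref{E1} holds.

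\smallskip
(ii) By \eqref{phik}, $\phi_{2-2m}$ has positive zeros $s_k=2\pi k/\sqrt3+O(1)$, $k\geq1$. Hence
\[
\mathcal G=\bigcap_{K\ge1}\ \bigcup_{k\ge K,\ l\ge1}\big\{\gamma>1:\ |\gamma s_k-s_l|<e^{-k^4}\big\}
\]
is a dense $G_\delta$ subset of $(1,\infty)$. Let $\psi_k$ be the function $\phi_2(s_kx/L)$, normalized in $L^2(0,L)$. It satisfies
\[
\psi_k'''=-(s_k/L)^3\psi_k,\qquad\psi_k(0)=\psi_k'(0)=\psi_k^{(2m)}(L)=0,\qquad\|\psi_k\|_{H^3}\le Ck^3 .
\]
Put $\lambda_{j,k}=\alpha_j(s_k/L)^3$. Integration by parts shows that the solutions $U=(u_1,u_2)$ of \eqref{linc} obey
\[
e^{\lambda_{j,k}T}\int_0^Lu_j(T)\psi_k=\int_0^Lu_j(0)\psi_k+b_{j,k}\langle h,e^{\lambda_{j,k}t}\rangle,\qquad|b_{j,k}|\le Ck^3 .
\]
Suppose that the system is null controllable in time $T$. Then no $b_{j,k}$ vanishes. By the closed graph theorem, null controls can be chosen with norm at most $C\|U_0\|$. For $U_0=(\psi_k,0)$ we get
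\[
b_{1,k}\langle h,e^{\lambda_{1,k}t}\rangle=-1,\qquad\langle h,e^{\lambda_{2,l}t}\rangle=0\quad\text{for all }l .
\]
Therefore $1\le Ck^3\|e^{\lambda_{1,k}t}-e^{\lambda_{2,l}t}\|_{C^1([0,T])}$. If $\gamma\in\mathcal G$, then for infinitely many $k$ and suitable $l$ the right side is at most $Ce^{Ck^3-k^4}$. This is a contradiction.
\end{proof}

\subsection{Lack of exact controllability}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
For regular solutions, the vector $(U,U_x,U_{xx})(t,L)$ lies in a fixed subspace $\mathcal V\subset\R^{3N}$ of dimension at most $2N-1$. We construct test functions that see none of the controls.

For a large integer $\rho$, consider
\[
D\Phi'''+B^{\mathsf T}\Phi'=-\rho^3\Phi .
\]
With $\Phi(x)=\varphi(\rho(L-x))$, this reads $D\varphi'''+\rho^{-2}B^{\mathsf T}\varphi'=\varphi$. The characteristic roots of the last equation tend to $\alpha_j^{-1/3}\omega^k$, and $2N$ of these limits have negative real part. So there is a real $2N$-dimensional space of solutions $\varphi(y)$ that decay as $y\to+\infty$. If their Cauchy data at $0$ have norm one, then, uniformly in $\rho$,
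\[
|\varphi(y)|+|\varphi'(y)|+|\varphi''(y)|\le Ce^{-\kappa y},\qquad\|\varphi\|_{L^2(0,1)}\ge\kappa .
\]
Since $\dim\mathcal V<2N$, we can choose such a solution for which the boundary form
\[
\big(\Phi\cdot DU_{xx}-\Phi'\cdot DU_x+\Phi''\cdot DU+\Phi\cdot BU\big)\big|_{x=L}
\]
vanishes on $\mathcal V$. Multiply $\Phi$ by a fixed cutoff that equals $0$ near $x=0$ and $1$ on $[L/2,L]$, and normalize. The resulting function $\Psi_\rho$ satisfies
\[
\|\Psi_\rho\|=1,\qquad R_\rho:=D\Psi_\rho'''+B^{\mathsf T}\Psi_\rho'+\rho^3\Psi_\rho,\qquad\|R_\rho\|\le Ce^{-\kappa\rho}.
\]
All boundary terms disappear when we test \eqref{lin} against $\Psi_\rho$. With $f=-F(U)_x$, we obtain
\[
\langle U(T),\Psi_\rho\rangle=e^{-\rho^3T}\langle U_0,\Psi_\rho\rangle+\int_0^Te^{-\rho^3(T-t)}\big(\langle U,R_\rho\rangle+\langle f,\Psi_\rho\rangle\big)\,dt .
\]
Since $\|f\|\le C\|U\|^{1/2}\|U\|_{H^1}^{3/2}$, we have $f\in L^{4/3}(0,T;\X)$. H\"older's inequality gives $\langle U(T),\Psi_\rho\rangle=O(\rho^{-3/4})$. Thus $U(T)$ belongs to the subspace
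\[
\big\{V\in\X:\ \sup_\rho\rho^{3/4}|\langle V,\Psi_\rho\rangle|<\infty\big\},
\]
which is meagre by the Banach--Steinhaus theorem.
\end{proof}

\section{Open Problems}\label{S6}

\begin{open}
Proposition \ref{discrete} does not locate the critical lengths. For the Gear--Grimshaw system with $ar\ne0$, when is $\NN$ empty, finite or infinite?
\end{open}

\begin{open}
Theorems \ref{T1}(ii) and \ref{T3}(ii) concern the linearized system. Can the quadratic terms restore local null controllability in these cases, possibly in large time?
\end{open}

\appendix
\section{Proof of Auxiliary Results}

\begin{proof}[Proof of Proposition \ref{galgen}]
We allow $B$ to be complex. By \eqref{roots}, the discriminant of $\chi$ with respect to $z$ is a polynomial in $\lambda$ whose degree and leading coefficient do not depend on $B$. Let $\Omega$ be the set of $B$ for which it has the largest possible number of distinct zeros. This set is nonempty and Zariski open, hence connected. On $\Omega$ the zeros move continuously without colliding, so the monodromy group is constant up to relabelling. It therefore suffices to find a nonempty open set of matrices for which $G$ is the symmetric group.

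Take $B^0=\diag(b_j)$, with $b_j\neq0$, such that the $2N$ critical values of the cubics $\alpha_jz^3+b_jz$ are distinct. For $B=B^0$, loops around the corresponding branch points generate all permutations within each family. Choose these loops so that $\chi$ has simple roots along them. Their monodromy is then unchanged for $B$ near $B^0$.

For such $B$, let $G_0$ be the normal subgroup of $G$ generated by its transpositions. The orbits of $G_0$ are unions of families, and $G$ permutes them. If there is only one orbit, then $G_0$ is the symmetric group. Otherwise, by Lemma \ref{blocks}, there is a nonempty proper subset $O\subset\{1,\dots,N\}$ such that the roots of the families $j\in O$ have sum zero.

Apply second order perturbation theory to the simple eigenvalues of $D+z^{-2}B$. It shows that the roots of the $j$th family solve
\[
\lambda+\alpha_jz^3+B_{jj}z+\tau_jz^{-1}+O(z^{-3})=0,\qquad\tau_j=\sum_{k\ne j}\frac{B_{jk}B_{kj}}{\alpha_j-\alpha_k}.
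\]
Each of them differs by $\tau_j/(3\lambda)+o(1/\lambda)$ from the corresponding root of $\lambda+\alpha_jz^3+B_{jj}z$. Their sum is therefore $\tau_j/\lambda+o(1/\lambda)$. Hence
\[
0=\sum_{j\in O}\tau_j=\sum_{j\in O,\ k\notin O}\frac{B_{jk}B_{kj}}{\alpha_j-\alpha_k}.
\]
These equations define finitely many hypersurfaces. For $B$ near $B^0$ and outside them, $G$ is the symmetric group.
\end{proof}

\begin{proof}[Proof of Lemma \ref{liouville}]
Take a nontrivial relation $\sum c_ie^{y_i}=0$ with the least number of terms. There are at least two. After division, we may assume that $c_1=1$ and $y_1=0$. Differentiating gives a shorter relation, which must be trivial. So $c_2e^{y_2}$ is a nonzero constant, and $e^{y_2}$ is algebraic. But the nonconstant algebraic function $y_2$ has a pole on its compact Riemann surface, and $e^{y_2}$ has an essential singularity there. This is a contradiction.
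\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, \emph{Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences}, J. Funct. Anal. 267 (2014), 2077--2151.

\bibitem{BSZ} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations 28 (2003), 1391--1436.

\bibitem{CGP1} R. A. Capistrano-Filho, F. A. Gallego and A. F. Pazoto, \emph{Neumann boundary controllability of the Gear--Grimshaw system with critical size restrictions on the spatial domain}, arXiv:1602.00742.

\bibitem{CGP2} R. A. Capistrano-Filho, F. A. Gallego and A. F. Pazoto, \emph{Boundary controllability of a nonlinear coupled system of two Korteweg--de Vries equations with critical size restrictions on the spatial domain}, arXiv:1604.02476.

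\bibitem{CPR} R. A. Capistrano-Filho, A. F. Pazoto and L. Rosier, \emph{Control of a Boussinesq system of KdV--KdV type on a bounded interval}, ESAIM Control Optim. Calc. Var. 25 (2019), Paper No. 58.

\bibitem{CP} E. Cerpa and A. F. Pazoto, \emph{A note on the paper ``On the controllability of a coupled system of two Korteweg--de Vries equations''}, Commun. Contemp. Math. 13 (2011), 183--189.

\bibitem{CRZ} E. Cerpa, I. Rivas and B.-Y. Zhang, \emph{Boundary controllability of the Korteweg--de Vries equation on a bounded domain}, SIAM J. Control Optim. 51 (2013), 2976--3010.

\bibitem{Ch} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, Dordrecht, 1989.

\bibitem{CG} T. Colin and J.-M. Ghidaglia, \emph{An initial-boundary-value problem for the Korteweg--de Vries equation posed on a finite interval}, Adv. Differential Equations 6 (2001), 1463--1492.

\bibitem{DM} J. D. Dixon and B. Mortimer, \emph{Permutation Groups}, Springer, New York, 1996.

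\bibitem{GPR} F. A. Gallego, A. F. Pazoto and I. Rivas, \emph{Boundary effects on the controllability of coupled KdV systems}, ESAIM Control Optim. Calc. Var. 31 (2025), Paper No. 78; arXiv:2302.13443.

\bibitem{GG} J. A. Gear and R. Grimshaw, \emph{Weak and strong interactions between internal solitary waves}, Stud. Appl. Math. 70 (1984), 235--258.

\bibitem{GlG} O. Glass and S. Guerrero, \emph{Some exact controllability results for the linear KdV equation and uniform controllability in the zero-dispersion limit}, Asymptot. Anal. 60 (2008), 61--100.

\bibitem{H} L. H\"ormander, \emph{Generators for some rings of analytic functions}, Bull. Amer. Math. Soc. 73 (1967), 943--949.

\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, \emph{Single input controllability of a simplified fluid-structure interaction model}, ESAIM Control Optim. Calc. Var. 19 (2013), 20--42.

\bibitem{M} F. Marbach, \emph{Time-iteration methods for controllability}, arXiv:2602.19272.

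\bibitem{MRRR} P. Martin, I. Rivas, L. Rosier and P. Rouchon, \emph{Exact controllability of a linear Korteweg--de Vries equation by the flatness approach}, SIAM J. Control Optim. 57 (2019), 2467--2486.

\bibitem{MOP} S. Micu, J. H. Ortega and A. F. Pazoto, \emph{On the controllability of a coupled system of two Korteweg--de Vries equations}, Commun. Contemp. Math. 11 (2009), 799--827.

\bibitem{R97} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{R04} L. Rosier, \emph{Control of the surface of a fluid by a wavemaker}, ESAIM Control Optim. Calc. Var. 10 (2004), 346--380.

\bibitem{TT} G. Tenenbaum and M. Tucsnak, \emph{New blow-up rates for fast controls of Schr\"odinger and heat equations}, J. Differential Equations 243 (2007), 70--100.

\bibitem{WM} F. Woittennek and H. Mounier, \emph{Controllability of networks of one-dimensional second order p.d.e. -- an algebraic approach}, arXiv:0804.1012.

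\end{thebibliography}

\end{document}
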